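# The Optimal Order of Quantitative Statistical Robustness for Matérn Kernel Learning with Pinball and Hinge Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu and Sun [18] showed, under smoothness conditions on the cost function, that the law of a regularized kernel learning estimator is Lipschitz continuous in the data distribution under the Kantorovich metric. They suggested smoothing as a route to nonsmooth costs. We determine how much of their inequality survives for the pinball and hinge costs. Fix the regularization parameter $\lambda$ and take $N\ge 4/(\lambda\epsilon)^2$ observations. We ask for the smallest Lipschitz constant of any estimator, possibly randomized, whose expected RKHS distance to the regularized risk minimizer is at most $\epsilon$ under every distribution. For a Matérn kernel of smoothness $\nu>1$ on a $d$-dimensional cube, this constant has order $\epsilon^{-1-d/(2\nu+d)}$ for the pinball cost as $\epsilon\to0$. For the hinge cost with $\lambda<1/2$, it has order $\epsilon^{-1-(d-1)/(2\nu+d-1)}$. For the pinball cost and any nonzero kernel with a Lipschitz feature map on a compact domain, we determine the constant up to a logarithmic factor in terms of Kolmogorov widths. The upper bounds come from means of Gibbs measures. Finally, for the pinball cost with a Matérn kernel, smoothing by a convex 1-Lipschitz function of the residual cannot do better than order $\epsilon^{-2}$.

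## 1. Introduction

Training data are often recorded with errors, so the sample comes from a perturbation $Q$ of the true distribution $P$. Following Hampel [9], an estimator is called statistically robust if its laws under $P$ and $Q$ are close whenever $P$ and $Q$ are close. The Kantorovich metric $d_K$ suits this purpose when all observations may have been slightly displaced.

For kernel methods with convex Lipschitz costs, Hable and Christmann [8] prove qualitative robustness. Lipschitz bounds under replacement of observations, or in total variation, need no differentiability [2, 10, 15], but they do not register the size of a displacement. Under the Kantorovich metric, Guo et al. [7] study the optimal value, and Eckstein et al. [5] study the least squares solution. Zhang, Xu and Sun [18, Theorems 4.3 and 4.4] obtain

$$
d_K\big(\mathrm{Law}_P(\hat f),\mathrm{Law}_Q(\hat f)\big)\le L\,d_K(P,Q) \tag{1.1}
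$$

for the kernel learning estimator $\hat f$, with $L$ independent of the sample size. They require a cost with a Lipschitz derivative, which excludes support vector machines and quantile regression. In the comments on their Theorem 4.2, they propose to smooth such costs and let the smoothing parameter vanish, and they leave the analysis open.

This raises a question about all estimators. If we allow an error $\epsilon$ in estimating the nonsmooth regularized risk minimizer, how small can $L$ be? We write $L_N(\epsilon)$ for the optimal value at sample size $N$. Throughout, $\lambda$ is fixed, the error is measured in the RKHS norm, and both requirements range over all distributions on a compact set. Our three contributions concern small $\epsilon$ and $N\ge4/(\lambda\epsilon)^2$.

First, for the pinball cost and any nonzero kernel with a Lipschitz feature map, $L_N(\epsilon)$ has order $\sqrt{D(\epsilon)}/\epsilon$ up to a factor $\log(1/\epsilon)$. Here $D(\epsilon)$ is an effective dimension defined by Kolmogorov widths. The logarithm disappears when the widths satisfy a doubling condition. For a Matérn kernel with $\nu>1$ on $[-1,1]^d$, this gives (Theorem 5.1)

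$$
L_N(\epsilon)\asymp\epsilon^{-1-\frac{d}{2\nu+d}} .
$$

Second, for the same Matérn kernel and the hinge cost with $\lambda<1/2$, one dimension is saved (Theorem 5.1):

$$
L_N(\epsilon)\asymp\epsilon^{-1-\frac{d-1}{2\nu+d-1}} .
$$

Binary labels cannot be displaced slightly, so the harmful perturbations move inputs across a margin hypersurface. To attain this order, we couple several Gibbs measures at different temperatures.

Third, smoothing misses the optimal order. In the Matérn pinball problem, every convex, differentiable, 1-Lipschitz function of the residual that yields accuracy $\epsilon$ has $L\gtrsim\epsilon^{-2}$, however large $\nu$ is (Theorem 5.2).

The closest lower bounds known to us are those of Chakraborty, Luo and Barber [4]. They treat stability under replacement of observations as a constraint on estimation, and their general bounds compare two distributions. In our problem, that comparison cannot give more than order $1/\epsilon$; see Remark 3.1. We use a Poincaré inequality on a high-dimensional family. The idea of obstructing Lipschitz maps from $\ell_1$ to Hilbert space in this way goes back to Enflo [6]; see also [1]. Bayesian versions of support vector machines [14] and Lipschitz dependence of posteriors on data [16] are well known, and our coupling of Gibbs measures resembles the moment matching in [12].

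Section 2 sets up the problem. Sections 3 and 4 prove the lower and upper bounds. Section 5 combines them and examines smoothing, and Section 6 concludes.

## 2. Problem statement and preliminaries

### 2.1 The regularized risk minimization model

Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R$ be compact. Equip $Z=X\times Y$ with the distance $|z-z'|=|x-x'|+|y-y'|$. Let $k$ be a kernel on $X$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and norm $\|\cdot\|$, and put $k_x=k(\cdot,x)$. Let $c:Y\times\mathbb R\to\mathbb R_+$ be the cost. The following is assumed throughout.

**Assumption 2.1.**

- (K) $k\not\equiv0$, $\|k_x\|\le1$, and $\|k_x-k_{x'}\|\le C_k|x-x'|$.
- (C) $c(y,\cdot)$ is convex and 1-Lipschitz, and $|c(y,t)-c(y',t)|\le(1+|t|)|y-y'|$.

Our main examples are these.

- **Pinball cost:** $Y=[-1,1]$ and $c(y,t)=\max\{\tau(y-t),(1-\tau)(t-y)\}$ with $\tau\in(0,1)$. We put $\tau_0=\min\{\tau,1-\tau\}$.
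- **Hinge cost:** $Y=\{-1,1\}$ and $c(y,t)=\max\{0,1-yt\}$.
- **Matérn kernel:** $X=[-1,1]^d$ and $k(x,x')=\int e^{i\omega\cdot(x-x')}\rho(\omega)\,d\omega$, where the probability density $\rho$ is proportional to $(1+|\omega|^2)^{-\nu-d/2}$. We always take $\nu>1$. Then $\rho$ has finite second moments, so $k$ is $C^2$ with bounded derivatives and (K) holds.

Fix $\lambda>0$. For a finite nonnegative measure $P$ on $Z$, let $R_P(f)=\int c(y,f(x))\,dP$. For a probability measure $P$, let

$$
U_P(f)=R_P(f)+\lambda\|f\|^2,\qquad f_P=\arg\min_{f\in\mathcal H}U_P(f).
$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the threshold for "small $\epsilon$", may depend on the model and on $\lambda$. They never depend on $N$, $\epsilon$ or the data.

Strong convexity gives

$$
U_P(f)-U_P(f_P)\ge\lambda\|f-f_P\|^2. \tag{2.1}
$$

Taking $f=0$ shows that $\|f_P\|\le1/(2\lambda)$. Thus a constraint to any larger ball is inactive, as in [18, Theorem 4.4].

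For $f$ in this ball, $z\mapsto c(y,f(x))$ is uniformly Lipschitz. Adding (2.1) for $(P,f_Q)$ and for $(Q,f_P)$ yields

$$
\|f_P-f_Q\|^2\lesssim d_K(P,Q), \tag{2.2}
$$

with the same constant for all costs satisfying (C).

By [15, Theorem 5.9], for each $P$ there is a function $h:Z\to[-1,1]$ such that $\|f_Q-f_P\|\le\lambda^{-1}\|\mathbb E_Q[hk_x]-\mathbb E_P[hk_x]\|$ for all $Q$. For the empirical measure $P_N$ of an iid sample from $P$, it follows that

$$
\mathbb E\|f_{P_N}-f_P\|\le \frac1{\lambda\sqrt N}. \tag{2.3}
$$

### 2.2 Data perturbation

An estimator is a measurable $\mathcal H$-valued function of an iid sample $\mathbf z\in Z^N$ and an independent random seed.

**Definition 2.1.** An estimator $\hat f$ is *$\epsilon$-accurate* if $\mathbb E_P\|\hat f-f_P\|\le\epsilon$ for every distribution $P$ on $Z$. It is *$L$-robust* if (1.1) holds for all $P,Q$. We denote by $L_N(\epsilon)$ the infimum of those $L$ for which some estimator has both properties.

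Write $d_N(\mathbf z,\mathbf z')=N^{-1}\sum_i|z_i-z_i'|$.

**Lemma 2.1.**

(i) If $\hat f$ is $\epsilon$-accurate and $L$-robust, then $M(P)=\mathbb E_P\hat f$ satisfies $\|M(P)-f_P\|\le\epsilon$ and $\|M(P)-M(Q)\|\le L\,d_K(P,Q)$.

(ii) Let $N\ge4/(\lambda\epsilon)^2$. Suppose that $\|T(\mathbf z)-f_{P_N}\|\le\epsilon/2$ and $\|T(\mathbf z)-T(\mathbf z')\|\le L\,d_N(\mathbf z,\mathbf z')$ for all samples. Then $T$ is $\epsilon$-accurate and $L$-robust.

**Proof.** Part (i) follows from Jensen's inequality and from testing (1.1) with linear functionals of norm one. For (ii), use (2.3) and draw the pairs $(z_i,z_i')$ independently from an optimal coupling of $P$ and $Q$. ∎

### 2.3 Kolmogorov widths

For compact $A\subset X$ and $n\ge0$, define

$$
w_n(A)=\inf_{\dim W\le n}\ \sup_{x\in A}\operatorname{dist}(k_x,W),\qquad
D_A(\epsilon)=\min\{n\ge1:\ w_n(A)\le\epsilon\sqrt n\},
$$

where $W$ ranges over subspaces of $\mathcal H$. Since $w_n$ is nonincreasing,

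$$
D_A(\epsilon)\le D_A(\epsilon/2)\le4D_A(\epsilon). \tag{2.4}
$$

We call $A$ *regular* if there is $\gamma>0$ such that $w_{2n+1}(A)\ge\gamma w_n(A)$ for all $n\ge0$.

Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of the Gram matrix of $x_1,\dots,x_n\in A$. The singular value decomposition gives

$$
\sum_{j>p}\kappa_j=\min_{\dim W\le p}\sum_i\operatorname{dist}(k_{x_i},W)^2\le n\,w_p(A)^2. \tag{2.5}
$$

The next lemma collects standard estimates from scattered data approximation [17]. Appendix A contains a proof.

**Lemma 2.2.** Let $k$ be a Matérn kernel.

(i) If $A$ is covered by $q$ balls of radius $r$, there is a subspace $W$ with $\dim W\lesssim q$ and $\operatorname{dist}(k_x,W)\lesssim r^\nu$ on $A$. The constants do not depend on $A$.

(ii) If $A$ is a bi-Lipschitz image of an $s$-dimensional cube, $s\ge1$, then $w_n(A)\asymp(n+1)^{-\nu/s}$. Hence $A$ is regular and $D_A(\epsilon)\asymp\epsilon^{-2s/(2\nu+s)}$ for small $\epsilon$.

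### 2.4 Strongly log-concave measures

Let a probability measure on a Euclidean space have density proportional to $\exp\{-|u|^2/(2\sigma^2)-\Phi(u)\}$, where $\Phi$ is convex and may take the value $+\infty$. The Brascamp–Lieb inequality [3] states that

$$
\operatorname{Var}h\le\sigma^2\,\mathbb E|\nabla h|^2 \tag{2.6}
$$

for Lipschitz $h$. If $h$ is 1-Lipschitz, then also [11, Chapter 5]

$$
\Pr(|h-\mathbb Eh|\ge t)\le2e^{-t^2/(2\sigma^2)}. \tag{2.7}
$$

We also use Šidák's inequality [13]: every centred Gaussian vector $\zeta$ satisfies $\Pr(\max_i|\zeta_i|\le t)\ge\prod_i\Pr(|\zeta_i|\le t)$. For a real or $\mathcal H$-valued random variable $F$, we write $\operatorname{sd}F=(\mathbb E\|F-\mathbb EF\|^2)^{1/2}$.

## 3. Lower bounds for quantitative statistical robustness

An observation lying at a kink of the cost has a whole interval of subgradients. Very small displacements of such observations can change their coefficients in $f_P$ substantially. We first derive a lower bound from this property and then verify it for the two costs.

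### 3.1 A bound for all estimators

**Definition 3.1.** Let $A\subset X$ be compact with $w_0(A)>0$. We call $A$ *active* if there are $f_0\in\mathcal H$ and $a_0,C_0>0$ with the following property. For all $n$, all $x_1,\dots,x_n\in A$ and all $0<a\le a_0/n$, there are distributions $P_\theta$, $\theta\in[-1,1]^n$, such that $g_\theta=a\sum_i\theta_ik_{x_i}$ satisfies

$$
\|f_{P_\theta}-f_0-g_\theta\|\le\tfrac12\|g_\theta\|, \tag{3.1}
$$

$$
d_K(P_\theta,P_{\theta'})\le C_0\,a\sum_i|g_\theta(x_i)-g_{\theta'}(x_i)|. \tag{3.2}
$$

**Theorem 3.1 (Lower bound).** Let $A$ be active. For small $\epsilon$ and every $N$, with constants that may depend on $A$,

$$
L_N(\epsilon)\gtrsim\frac1\epsilon\max\Big\{1,\frac{\sqrt{D_A(\epsilon)}}{\log(1/\epsilon)}\Big\}.
$$

If $A$ is also regular, then $L_N(\epsilon)\gtrsim\sqrt{D_A(\epsilon)}/\epsilon$.

The proof uses only the two conclusions of Lemma 2.1(i). The bound therefore applies even to estimators that merely have bias at most $\epsilon$. Its main step is the following proposition.

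**Proposition 3.1.** For each active set $A$, there is $\gamma_1\in(0,1]$ with the following property. Suppose the Gram matrix $K$ of $x_1,\dots,x_n\in A$ is invertible and has $q\ge1$ eigenvalues in $[\kappa,b\kappa]$. If $0<\epsilon\le\gamma_1\sqrt{q\kappa}/n$, then

$$
L_N(\epsilon)\ge\frac{\gamma_1q}{b\,\epsilon\sqrt n}.
$$

**Proof.** *Step 1. A random parameter.* Let $B\subset\mathbb R^n$ be spanned by $q$ corresponding orthonormal eigenvectors. Let $\zeta$ be standard Gaussian on $B$. Its coordinates have variances $p_i\le1$, and $\sum_ip_i=q$.

We have $\Pr(|\zeta_i|\le1/2)\ge e^{-8p_i}$. For $p_i\le1/8$, this follows from Chebyshev's inequality and $1-4p_i\ge e^{-8p_i}$. For $p_i>1/8$, the probability is at least $0.38>e^{-1}$. Šidák's inequality now gives $\Pr(\|\zeta\|_\infty\le1/2)\ge e^{-8q}$.

Let $\theta$ have the law of $\zeta$ conditioned on this event. With $u=e^{18}$, Jensen's inequality gives

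$$
e^{-u\mathbb E|\theta|^2/2}\le\mathbb Ee^{-u|\theta|^2/2}\le e^{8q}(1+u)^{-q/2}\le e^{-q}.
$$

Thus $\mathbb E|\theta|^2\ge\gamma_0q$, where $\gamma_0=2e^{-18}$. By symmetry, $\mathbb E\theta=0$.

*Step 2. Accuracy forces variance.* Set $a=4\epsilon/\sqrt{\gamma_0q\kappa}$. This is at most $a_0/n$ if $\gamma_1\le a_0\sqrt{\gamma_0}/4$. Then $\mathbb Eg_\theta=0$ and

$$
\mathbb E\|g_\theta\|^2=a^2\,\mathbb E[\theta^\top K\theta]\ge16\epsilon^2.
$$

Take an $\epsilon$-accurate, $L$-robust estimator, and put $F(\theta)=M(P_\theta)$. By (3.1), $\|F(\theta)-f_0-g_\theta\|\le\epsilon+\|g_\theta\|/2$. The triangle inequality gives

$$
\operatorname{sd}F\ge\tfrac12\operatorname{sd}g_\theta-\epsilon\ge\epsilon. \tag{3.3}
$$

*Step 3. Robustness limits variance.* Since $g_\theta(x_i)=a(K\theta)_i$, inequality (3.2) gives

$$
\|F(\theta)-F(\theta')\|\le LC_0a^2\|K(\theta-\theta')\|_1
$$

on all of $[-1,1]^n$. Mollification in $\mathbb R^n$ preserves this inequality near $[-1/2,1/2]^n$ and approximates $F$ uniformly there. To bound $\operatorname{sd}F$ from above, we may therefore assume that $F$ is smooth.

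Each of the $n$ columns of $DF(\theta)K^{-1}$ has norm at most $LC_0a^2$. Hence the Hilbert–Schmidt norm satisfies

$$
\|DF(\theta)|_B\|_{\rm HS}\le LC_0a^2\sqrt n\,b\kappa .
$$

Apply (2.6) on $B$, with $\sigma=1$, to the coordinates of $F$ in an orthonormal basis of $\mathcal H$, and sum. This gives

$$
\operatorname{sd}F\le LC_0a^2\sqrt n\,b\kappa=\frac{16LC_0b\,\epsilon^2\sqrt n}{\gamma_0q}.
$$

Comparison with (3.3) proves the claim, provided also that $\gamma_1\le\gamma_0/(16C_0)$. ∎

**Proof of Theorem 3.1.** Proposition 3.1 with a single point gives $L_N(\epsilon)\gtrsim1/\epsilon$.

Put $\eta=6\epsilon/\gamma_1$ and $n=D_A(\eta)$. By (2.4), $n\asymp D_A(\epsilon)$, so we may assume $n\ge2$. Then $w:=w_{n-1}(A)>\eta\sqrt{n/2}$.

Choose $x_1,\dots,x_n\in A$ to maximize $\det K$. The maximum is positive because $w>0$. By maximality, each $k_{x_i}$ has distance at least $w$ from the span of the others. Thus $(K^{-1})_{ii}\le w^{-2}$ and $\operatorname{tr}K^{-1}\le n/w^2$. Also $\operatorname{tr}K\le n$. Consequently, at least $n/2$ eigenvalues lie in $[\kappa_*,n]$, where

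$$
\kappa_*=w^2/2\ge\eta^2n/4 .
$$

Cover this interval by the blocks $[2^j\kappa_*,2^{j+1}\kappa_*)$, $0\le j<\ell$, with $\ell\lesssim\log(1/\epsilon)$. Some block contains

$$
q\ge\frac n4\big(\ell^{-1}+2^{-j-1}\big)
$$

eigenvalues, because these thresholds sum to less than $n/2$. For $\kappa=2^j\kappa_*$, we have $q\kappa\ge\eta^2n^2/32$. So Proposition 3.1 applies with $b=2$ and gives $L_N(\epsilon)\gtrsim\sqrt n/(\ell\epsilon)$.

Now let $A$ be regular, and put $p=\lfloor n/8\rfloor$. By (2.5), at most $p+n/8\le n/4$ eigenvalues exceed $8w_p^2$. Hence at least $n/4$ lie in $[\kappa_*,8w_p^2]$. Since $w\ge w_{8p+7}\ge\gamma^3w_p$, the proposition applies with $\kappa=\kappa_*$ and $b=16\gamma^{-6}$. It gives $L_N(\epsilon)\gtrsim\sqrt n/\epsilon$. ∎

**Remark 3.1.** Comparing two distributions gives $L\ge(\|f_P-f_Q\|-2\epsilon)/d_K(P,Q)$. By (2.2), the right-hand side is never larger than $O(1/\epsilon)$. The factor $\sqrt{D_A(\epsilon)}$ appears only when many directions are perturbed together.

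### 3.2 Active sets for the pinball and hinge costs

**Proposition 3.2.**

(i) For the pinball cost, $X$ is active.

(ii) For the hinge cost, a Matérn kernel and $\lambda<1/2$, there is an active set $\Sigma$ that is a bi-Lipschitz image of a $(d-1)$-dimensional cube. For $d=1$, it is a single point.

**Proof.** *Part (i).* Take $f_0=0$ and $a_0=\min\{1/2,\tau_0/(2\lambda)\}$, so that $\|g_\theta\|\le1/2$. Let $P_\theta$ put mass $2\lambda a/\tau_0$ at each point $(x_i,g_\theta(x_i))$. Divide the remaining mass between $(x_1,1)$ and $(x_1,-1)$ in the ratio $(1-\tau):\tau$.

At $g_\theta$, the derivatives contributed by the last two atoms cancel. At the $i$th of the other atoms, $-\tau_0\theta_i$ is a subgradient of the cost. Thus $-2\lambda g_\theta\in\partial R_{P_\theta}(g_\theta)$, which means that $f_{P_\theta}=g_\theta$. Matching corresponding atoms proves (3.2).

*Part (ii), Step 1. The surface.* Near the origin, $k(x,0)=1-\beta|x|^2+o(|x|^2)$ with $\beta>0$. Let $p=te_1$ and $\psi=k_p+k_{-p}$. Then

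$$
\psi(0)=2-2\beta t^2+o(t^2),\qquad\psi(\pm p)=2-4\beta t^2+o(t^2).
$$

Fix a small $t>0$ with $\psi(0)>\psi(p)>4\lambda$. The segment $[0,p]$ contains a point $x_*$ with $\psi(p)<\psi(x_*)<\psi(0)$ and $\partial_1\psi(x_*)\ne0$.

Put $\alpha=1/\psi(x_*)$ and $f_0=\alpha\psi$. Then $4\lambda\alpha<1$ and $f_0(\pm p)<1<f_0(0)$. By the implicit function theorem, the level set $\{f_0=1\}$ contains a $C^1$ graph $\Sigma$ over a closed $(d-1)$-cube. We choose $\Sigma$ in the interior of $X$, with $|\partial_1f_0|$ bounded below on it.

*Step 2. The distributions.* Given $x_1,\dots,x_n\in\Sigma$, set

$$
x_i^\theta=x_i-\frac{g_\theta(x_i)}{\partial_1f_0(x_i)}\,e_1 .
$$

The following table defines $P_\theta$ and a multiplier $h$ for each atom.

| atom | mass | $h$ |
|---|---|---|
| $(p,1)$ and $(-p,1)$ | $2\lambda\alpha$ each | $1$ |
| $(x_i,-1)$ | $2\lambda a$ | $1$ |
| $(x_i^\theta,1)$ | $4\lambda a$ | $(1+\theta_i)/2$ |
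| $(0,1)$ | the remainder | $0$ |

Since $\|g_\theta\|\le a_0$, this is a distribution on $Z$ when $a_0$ is small. Only the locations $x_i^\theta$ depend on $\theta$, so (3.2) holds.

*Step 3. The minimizer.* Let $\bar f=f_0+g_\theta$. Replacing the hinge at each atom by $h\,(1-yf(x))$ gives a quadratic function $\underline U\le U_{P_\theta}$. Its minimizer is

$$
\tilde f=\bar f+a\sum_i(1+\theta_i)(k_{x_i^\theta}-k_{x_i}).
$$

As $|x_i^\theta-x_i|\lesssim\|g_\theta\|$, we have $\|\tilde f-\bar f\|\lesssim a_0\|g_\theta\|$.

For small $a_0$, we have $\bar f(\pm p)<1<\bar f(0)$ and $\bar f(x_i)>-1$. At $\bar f$, the hinge therefore equals its replacement at all atoms except possibly $(x_i^\theta,1)$. At such an atom the difference is at most $|\bar f(x_i^\theta)-1|$. Taylor's formula for $f_0$ and (K) give

$$
|\bar f(x_i^\theta)-1|\le|f_0(x_i^\theta)-1+g_\theta(x_i)|+|g_\theta(x_i^\theta)-g_\theta(x_i)|\lesssim\|g_\theta\|^2 .
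$$

By (2.1) and $\min U_{P_\theta}\ge\underline U(\tilde f)$,

$$
\lambda\|\bar f-f_{P_\theta}\|^2\le U_{P_\theta}(\bar f)-\underline U(\bar f)+\lambda\|\bar f-\tilde f\|^2\lesssim(a_0+a_0^2)\|g_\theta\|^2 .
$$

The implicit constant does not depend on $a_0$ or $n$. A small $a_0$ gives (3.1). ∎

## 4. Upper bounds for quantitative statistical robustness

### 4.1 Means of coupled Gibbs measures

Fix positive numbers $\lambda_0,\dots,\lambda_J$ with sum $\lambda$ and temperatures $t_0,\dots,t_J>0$. Put $\sigma_j^2=t_j/(2\lambda_j)$. A *splitting* of a finitely supported distribution $P$ is a decomposition $P=\sum_jP^j$ into nonnegative measures. Write $R_j=R_{P^j}$.

Let $V\subset\mathcal H$ be a finite-dimensional subspace containing $k_x$ for every atom $(x,y)$ of $P$. For $v_j\in V$, consider the probability measures on $V$ given by

$$
\mu_j(df)\propto\exp\Big\{-\frac{R_j(f)+\lambda_j\|f\|^2-\langle v_j,f\rangle}{t_j}\Big\}\,df .
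$$

They satisfy (2.6) and (2.7) with $\sigma=\sigma_j$.

There is exactly one choice of $(v_j)$ with $\sum_jv_j=0$ for which all the $\mu_j$ have the same mean. To see this, let $\Lambda_j(v_j)$ be $t_j$ times the logarithm of the normalizing integral. This function is smooth and grows superlinearly. Its gradient is the mean of $\mu_j$, and its Hessian is the positive definite operator $\operatorname{Cov}(\mu_j)/t_j$. Equality of the means is the optimality condition for minimizing $\sum_j\Lambda_j(v_j)$ subject to $\sum_jv_j=0$.

We call the common mean $m$ the *Gibbs mean* of the splitting. Enlarging $V$ only adds independent centred Gaussian coordinates, so $m$ does not depend on $V$.

Let $c'$ be the right derivative of $c$ in its second argument. Let $s_j(z)\le1$ be the standard deviation of $c'(y,f(x))$ under $\mu_j$.

**Proposition 4.1.**

(i) The mean has the form $m=\sum_i\alpha_ik_{x_i}$, summed over the atoms of $P$, with $\sum_i|\alpha_i|\le1/(2\lambda)$.

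(ii) For any finite-dimensional subspaces $W_j\subset\mathcal H$,

$$
2\lambda\|m-f_P\|^2\le\sum_j\Big[t_j\dim W_j+\sigma_j\int s_j(z)\operatorname{dist}(k_x,W_j)\,dP^j\Big]. \tag{4.1}
$$

(iii) Let $(Q^j)$ be a splitting of another finitely supported distribution, with Gibbs mean $m'$. Put $\Delta_j=R_{Q^j}-R_{P^j}$. Let $\mu_{j,u}$ be the measures associated with the splitting $((1-u)P^j+uQ^j)_j$. Then

$$
\|m-m'\|\le\sup_{0\le u\le1}\sum_j\frac{\operatorname{sd}_{\mu_{j,u}}\Delta_j}{\sqrt{2\lambda t_j}}, \tag{4.2}
$$

and consequently

$$
\|m-m'\|\le\sum_j\frac{|P^j-Q^j|(Z)}{2\sqrt{\lambda\lambda_j}}. \tag{4.3}
$$

**Proof.** Write $\mathbb E_j$ for expectation under $\mu_j$. The vector $\nabla R_j(f)=\int c'(y,f(x))k_x\,dP^j$ is a subgradient of $R_j$ everywhere and its gradient almost everywhere on $V$. Integration by parts is valid because the densities are locally Lipschitz and have Gaussian decay.

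*Part (i).* Integration by parts gives $\mathbb E_j\nabla R_j=v_j-2\lambda_jm$. Hence

$$
\sum_j\mathbb E_j\nabla R_j=-2\lambda m. \tag{4.4}
$$

The claim follows from $|c'|\le1$.

*Part (ii).* Enlarge $V$ to contain all the $W_j$. Set $\Gamma_j=\mathbb E_j\langle\nabla R_j(f),f-m\rangle$. Averaging the subgradient inequality and using Jensen's inequality gives

$$
R_j(f_P)\ge R_j(m)+\langle\mathbb E_j\nabla R_j,f_P-m\rangle-\Gamma_j .
$$

Summing and using (4.4), we get $U_P(f_P)\ge U_P(m)+\lambda\|m-f_P\|^2-\sum_j\Gamma_j$. Together with (2.1), this yields

$$
2\lambda\|m-f_P\|^2\le\sum_j\Gamma_j.
$$

Let $\Pi$ be the orthogonal projection onto $W_j$. Integration by parts along $W_j$ gives

$$
\mathbb E_j\langle\nabla R_j(f),\Pi(f-m)\rangle=t_j\dim W_j-2\lambda_j\mathbb E_j\|\Pi(f-m)\|^2\le t_j\dim W_j .
$$

The remaining part of $\Gamma_j$ equals

$$
\int\operatorname{Cov}_{\mu_j}\big(c'(y,f(x)),\langle f,k_x-\Pi k_x\rangle\big)\,dP^j.
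$$

By Cauchy–Schwarz and (2.6), the integrand is at most $s_j(z)\sigma_j\operatorname{dist}(k_x,W_j)$.

*Part (iii).* Use one space $V$ for both splittings. By the implicit function theorem, the $v_j$ and $m$ are smooth in $u$. Denote their derivatives by dots and put

$$
S_j(f)=\big(\langle\dot v_j,f\rangle-\Delta_j(f)\big)/t_j.
$$

Below, moments involving $S_j$ or $\Delta_j$ are taken under $\mu_{j,u}$. Differentiating the mean gives $\dot m=\operatorname{Cov}(f,S_j)$ for every $j$. By (2.6), $2\lambda_j\|\dot m\|^2\le t_j\operatorname{Var}S_j$.

Let $I=\sum_jt_j\operatorname{Var}S_j$. Since $\sum_j\dot v_j=0$,

$$
I=\sum_j\big[\langle\dot v_j,\dot m\rangle-\operatorname{Cov}(\Delta_j,S_j)\big]
\le\sqrt I\,\Big(\sum_j\frac{\operatorname{Var}\Delta_j}{t_j}\Big)^{1/2}.
$$

Thus $2\lambda\|\dot m\|^2\le I\le\sum_j\operatorname{Var}(\Delta_j)/t_j$. Integrating over $u$ proves (4.2). Finally, $\Delta_j$ has Lipschitz constant at most $|P^j-Q^j|(Z)$, so (2.6) gives (4.3). ∎

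### 4.2 General convex Lipschitz costs

Let $G_\sigma(\mathbf z)$ be the Gibbs mean of $P_N$ with $J=0$ and $t_0=2\lambda\sigma^2$. It is the posterior mean for a centred Gaussian process prior with covariance $\sigma^2k$ and pseudo-likelihood $\exp\{-R_{P_N}/(2\lambda\sigma^2)\}$.

**Theorem 4.1 (Robustness of the posterior mean).** For $0<\sigma\le1$, every $n\ge0$ and all samples,

$$
\|G_\sigma(\mathbf z)-f_{P_N}\|^2\le n\sigma^2+\frac{\sigma w_n(X)}{2\lambda},\qquad
\|G_\sigma(\mathbf z)-G_\sigma(\mathbf z')\|\lesssim\frac{d_N(\mathbf z,\mathbf z')}{\sigma}.
$$

Hence $L_N(\epsilon)\lesssim\sqrt{D_X(\epsilon)}/\epsilon$ for small $\epsilon$ and $N\ge4/(\lambda\epsilon)^2$.

**Proof.** The first inequality follows from (4.1). For the second, (C) gives

$$
|\Delta_0(f)|\le\frac1N\sum_i\big[|f(x_i)-f(x_i')|+(1+|f(x_i)|)|y_i-y_i'|\big].
$$

By Proposition 4.1(i) and (2.6), the $L^2(\mu_{0,u})$ norm of $\langle f,e\rangle$ is at most $(1/(2\lambda)+\sigma)\|e\|$. Together with (K), this gives $\operatorname{sd}\Delta_0\lesssim d_N(\mathbf z,\mathbf z')$. Now apply (4.2).

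For the last assertion, take $n=D_X(\epsilon)$ and let $\sigma$ be a small constant times $\epsilon/\sqrt n$. Then Lemma 2.1(ii) applies. ∎

### 4.3 The hinge cost

**Theorem 4.2 (Upper bound for the hinge cost).** For the hinge cost and a Matérn kernel, small $\epsilon$ and $N\ge4/(\lambda\epsilon)^2$,

$$
L_N(\epsilon)\lesssim\epsilon^{-1-\frac{d-1}{2\nu+d-1}}.
$$

Where the fitted function is flat, moving an input hardly changes its margin, so a low temperature suffices. Where it is steep, only inputs near a hypersurface contribute appreciably to (4.1). We therefore split the sample according to the slope of a pilot estimator.

**Proof.** *Step 1. Parameters.* Put $r=\epsilon^{2/(2\nu+d-1)}$ and $\sigma=r^{\nu+d-1}$. Then

$$
\sigma^2r^{1-d}=\sigma r^\nu=\epsilon^2,\qquad\sigma=\epsilon^{1+\frac{d-1}{2\nu+d-1}} .
$$

We construct a map $T$ that is within $O(\epsilon)$ of $f_{P_N}$ and is $O(1/\sigma)$-Lipschitz for $d_N$. Rescaling $\epsilon$ and applying Lemma 2.1(ii) then proves the theorem.

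Let $a_j=2^{-j}$, and let $J$ be the first index with $a_J\le\epsilon^{1/(2\nu+d)}$. Since $\nu>1$ and $J=O(\log(1/\epsilon))$, each of the quantities

$$
\frac{\sqrt\sigma}{a_J},\qquad\frac r{a_J},\qquad\frac{J\sigma}{a_J^3},\qquad\frac{J\sigma}r \tag{4.5}
$$

is bounded by a positive power of $\epsilon$ for small $\epsilon$.

Set $\lambda_j=\lambda/(4(j+1)^2)$ for $j<J$, and $\lambda_J=\lambda-\sum_{j<J}\lambda_j\ge\lambda/2$. Set $t_j=a_j^2\sigma^2$. Then

$$
\sigma_j\lesssim(j+1)a_j\sigma\le\sigma,\qquad\sigma_J\lesssim a_J\sigma,\qquad\lambda_j^{-1/2}\lesssim J.
$$

By (4.1) with $W_j=\{0\}$, every splitting of every finitely supported $P$ satisfies

$$
\|m-f_P\|\lesssim\sqrt\sigma. \tag{4.6}
$$

By Proposition 4.1(i), all Gibbs means are uniformly bounded in $C^2(X)$. By (K), every $C^1$ function $f\in\mathcal H$ satisfies $|\nabla f|\le C_k\|f\|$ on $X$.

*Step 2. The estimator.* Take the pilot $g=G_{\sigma'}(\mathbf z)$, where $\sigma'$ is a small constant times $a_J^2$. By Theorem 4.1 with $n=0$, the constant can be chosen so that $C_k\|g-f_{P_N}\|\le a_J/8$. The pilot is $O(a_J^{-2})$-Lipschitz for $d_N$.

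Let $\phi_0,\dots,\phi_J$ be the continuous piecewise linear functions on $[0,\infty)$ with nodes $a_0,\dots,a_J$ and values $\phi_j(a_l)=\mathbf 1_{j=l}$, constant on $[0,a_J]$ and on $[1,\infty)$. They sum to one, and $\phi_j$ is $(2/a_j)$-Lipschitz. Define

$$
\pi_{ij}=\phi_j(|\nabla g(x_i)|),\qquad P^j=\frac1N\sum_i\pi_{ij}\delta_{z_i}.
$$

Let $T(\mathbf z)=m$ be the Gibbs mean of this splitting. By (4.5) and (4.6), $|\nabla m-\nabla g|\le a_J/4$ on $X$. Thus, whenever $\pi_{ij}>0$,

$$
|\nabla m(x_i)|\lesssim a_j,\qquad\text{and}\qquad|\nabla m(x_i)|\ge a_j/4\ \text{ if }j<J. \tag{4.7}
$$

For $j=0$, the upper bound comes from the uniform $C^2$ bound.

*Step 3. Accuracy.* Fix $j<J$ and let

$$
A_j=\big\{x\in X:\ |\nabla m(x)|\ge a_j/4,\ \big||m(x)|-1\big|\le a_jr\big\}.
$$

We claim that $A_j$ is covered by $O(r^{1-d}/a_j)$ balls of radius $O(r)$.

Divide $X$ into $O(a_j^{-d})$ cubes of side comparable to $a_j$, on each of which $\nabla m$ varies by at most $a_j/(8\sqrt d)$. Suppose a cube contains $\bar x\in A_j$, and put $b=|\nabla m(\bar x)|\ge a_j/4$. For some coordinate $l$, we have $|\partial_lm|\ge b/(2\sqrt d)$ and $|\nabla m|\le2b$ throughout the cube.

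Divide this cube into $O((a_j/r)^{d-1})$ columns in direction $l$, with bases of side at most $r$. If two points $\xi,\xi'$ of one column satisfy $|m-1|\le a_jr$, then

$$
\frac b{2\sqrt d}\,|\xi_l-\xi_l'|\le2a_jr+2b\sqrt d\,r.
$$

So $|\xi-\xi'|\lesssim r$. The same holds near the level $-1$, which proves the claim. Lemma 2.2(i) now provides $W_j$ with $\dim W_j\lesssim r^{1-d}/a_j$ and $\operatorname{dist}(k_x,W_j)\lesssim r^\nu$ on $A_j$.

Consider an atom $z=(x,y)$ of $P^j$ with $x\notin A_j$. By (4.7), $|1-ym(x)|>a_jr$. Hence $c'(y,f(x))=c'(y,m(x))$ unless $|f(x)-m(x)|\ge a_jr$. By (2.7) and (4.5), for small $\epsilon$,

$$
s_j(z)^2\le2\exp\{-a_j^2r^2/(2\sigma_j^2)\}\le r^{2\nu}.
$$

The $j$th term of (4.1) is therefore at most a constant times

$$
a_j\sigma^2r^{1-d}+(j+1)a_j\sigma r^\nu=(j+2)a_j\epsilon^2.
$$

These terms sum to $O(\epsilon^2)$.

For $j=J$, let $n=D_X(\epsilon)\asymp\epsilon^{-2d/(2\nu+d)}$. Choose $W_J$ of dimension at most $n$ with $\operatorname{dist}(k_x,W_J)\le2\epsilon\sqrt n$ on $X$. Since

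$$
a_J\sigma\le\epsilon^{1+d/(2\nu+d)}\lesssim\epsilon/\sqrt n,
$$

this term is also $O(\epsilon^2)$. Thus $\|T(\mathbf z)-f_{P_N}\|\lesssim\epsilon$.

*Step 4. Lipschitz continuity.* Let $\mathbf z'$ be another sample, with weights $\pi_{ij}'$, and write $\delta=d_N(\mathbf z,\mathbf z')$. Let $m''$ be the Gibbs mean obtained by putting the old weights $\pi_{ij}$ on the new points $z_i'$.

The bounds on the pilot and on $\phi_j$ give

$$
\frac1N\sum_i|\pi_{ij}-\pi_{ij}'|\lesssim a_j^{-1}a_J^{-2}\delta .
$$

By (4.3) and (4.5),

$$
\|m''-T(\mathbf z')\|\lesssim Ja_J^{-3}\delta\lesssim\delta/\sigma .
$$

We bound $\|m-m''\|$ in two cases. If only the labels differ, the total variations in (4.3) sum to at most $\delta$. Hence $\|m-m''\|\lesssim J\delta\lesssim\delta/\sigma$.

Suppose next that only the inputs differ, and that $\max_i|x_i-x_i'|\le\sigma$. Let $m_u$ be the Gibbs mean along the interpolation in Proposition 4.1(iii). By (2.2) and (4.6), $\|m_u-m\|\lesssim\sqrt\sigma$. If $\pi_{ij}>0$, then (4.5), (4.7) and the $C^2$ bound give $|\nabla m_u|\lesssim a_j$ on the segment $[x_i,x_i']$. By (2.6),

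$$
\|f(x_i)-f(x_i')\|_{L^2(\mu_{j,u})}\le|m_u(x_i)-m_u(x_i')|+\sigma_jC_k|x_i-x_i'|\lesssim a_j|x_i-x_i'|.
$$

Therefore $\operatorname{sd}_{\mu_{j,u}}\Delta_j\lesssim a_jN^{-1}\sum_i\pi_{ij}|x_i-x_i'|$. Since $\sqrt{t_j}=a_j\sigma$ and $\sum_j\pi_{ij}=1$, inequality (4.2) gives $\|m-m''\|\lesssim\delta/\sigma$.

Any two samples can be joined by first changing the labels and then moving the inputs along segments in steps of length at most $\sigma$. The $d_N$-lengths of these steps sum to $\delta$. Hence $T$ is $O(1/\sigma)$-Lipschitz. ∎

## 5. Optimal constants and smoothing of the cost function

### 5.1 The optimal order

**Theorem 5.1 (Optimal robustness constants).** Let Assumption 2.1 hold, let $\epsilon$ be small, and let $N\ge4/(\lambda\epsilon)^2$.

(i) For the pinball cost,

$$
\frac1\epsilon\max\Big\{1,\frac{\sqrt{D_X(\epsilon)}}{\log(1/\epsilon)}\Big\}\lesssim L_N(\epsilon)\lesssim\frac{\sqrt{D_X(\epsilon)}}\epsilon .
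$$

If $X$ is regular, then $L_N(\epsilon)\asymp\sqrt{D_X(\epsilon)}/\epsilon$.

(ii) For the pinball cost and a Matérn kernel with $\nu>1$,

$$
L_N(\epsilon)\asymp\epsilon^{-1-d/(2\nu+d)}.
$$

(iii) For the hinge cost, a Matérn kernel with $\nu>1$, and $\lambda<1/2$,

$$
L_N(\epsilon)\asymp\epsilon^{-1-(d-1)/(2\nu+d-1)}.
$$

The lower bounds hold for every $N$.

**Proof.** Part (i) follows from Theorems 3.1 and 4.1 and Proposition 3.2(i). Lemma 2.2(ii) then gives (ii). The upper bound in (iii) is Theorem 4.2. For the lower bound, apply Theorem 3.1 to $\Sigma$. Use Lemma 2.2(ii) with $s=d-1$ if $d\ge2$, and the bound $1/\epsilon$ if $d=1$. ∎

The restriction on $\lambda$ in (iii) is necessary. For $\lambda\ge1/2$, the function $\mathbb E_P[yk_x]/(2\lambda)$ is bounded by one and satisfies the optimality condition. It therefore equals $f_P$, and it is Lipschitz in $P$.

**Example 5.1.** At accuracy $\epsilon=2/(\lambda\sqrt N)$, the optimal constants in (ii) and (iii) have orders $N^{(\nu+d)/(2\nu+d)}$ and $N^{(\nu+d-1)/(2\nu+d-1)}$. For the pinball cost and a normalized polynomial kernel, $D_X$ is bounded, so $L_N(\epsilon)\asymp1/\epsilon$.

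### 5.2 Smoothing the pinball cost

Let $\varphi:\mathbb R\to\mathbb R_+$ be convex, differentiable and 1-Lipschitz. It may depend on $\epsilon$ and $N$. This class contains the Moreau envelopes of the pinball function and its convolutions with probability densities having a finite first moment. Let $\tilde f_P$ be the regularized minimizer for the cost $\varphi(t-y)$, with the same $\lambda$. The target $f_P$ remains the pinball minimizer.

**Theorem 5.2 (Limit of smoothing).** Let $k$ be a Matérn kernel with $\nu>1$, let $\epsilon$ be small, and let $N\ge4/(\lambda\epsilon)^2$. If $\tilde f_{P_N}$ is $\epsilon$-accurate and $L$-robust, then $L\gtrsim\epsilon^{-2}$. The constants do not depend on $\varphi$.

Since $d/(2\nu+d)<1$, all these estimators are worse than the posterior mean by a power of $1/\epsilon$.

**Proof.** The smoothed cost satisfies (C). Accuracy and (2.3) give $\|\tilde f_P-f_P\|\le2\epsilon$ for every $P$.

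*Step 1. The derivative $\varphi'$ rises steeply.* Put $a=\tau_0/(4\lambda)$. Choose $x_1,x_2$ such that $e=k_{x_1}-k_{x_2}$ has norm $h=4\epsilon/a$. Then $e(x_1)=-e(x_2)=h^2/2$. Let $P$ be uniform on the two points $(x_i,ae(x_i))$. The subgradients $-\tau_0$ and $\tau_0$ at these points show that $f_P=ae$.

The residuals $\xi_i=(\tilde f_P-f_P)(x_i)$ satisfy

$$
|\xi_i|\le2\epsilon,\qquad|\xi_1-\xi_2|\le2\epsilon h=ah^2/2\lesssim\epsilon^2 .
$$

Optimality gives $\tilde f_P=-(4\lambda)^{-1}\sum_i\varphi'(\xi_i)k_{x_i}$. Taking the inner product of $\tilde f_P-f_P$ with $e$, we obtain

$$
\xi_1-\xi_2=h^2\Big[\frac{\varphi'(\xi_2)-\varphi'(\xi_1)}{8\lambda}-a\Big].
$$

Hence $\varphi'(\xi_2)-\varphi'(\xi_1)\ge4\lambda a=\tau_0$.

*Step 2. One observation crosses this interval.* Fix distinct $x_0,x\in X$ and put $z_0=(x_0,0)$. Let $F(y)$ be the smoothed estimator on the sample consisting of $(x,y)$ and $N-1$ copies of $z_0$.

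By (2.2), $F$ is continuous. Since $f_{\delta_{z_0}}=0$, the same bound gives $\|F(y)\|\le2\epsilon+O(N^{-1/2})\lesssim\epsilon$. By the intermediate value theorem, there are $y_1,y_2\in[-1,1]$ with $F(y_i)(x)-y_i=\xi_i$.

Optimality shows that $F(y_i)+\varphi'(\xi_i)k_x/(2\lambda N)$ is a multiple of $k_{x_0}$. As $k_x$ and $k_{x_0}$ are linearly independent,

$$
\Delta:=\|F(y_1)-F(y_2)\|\gtrsim1/N,\qquad|y_1-y_2|\le\Delta+O(\epsilon^2).
$$

*Step 3. Passage to laws.* The distributions $Q_i=(1-t)\delta_{z_0}+t\delta_{(x,y_i)}$ satisfy $d_K(Q_1,Q_2)\le t|y_1-y_2|$. As $t\downarrow0$ with $N$ fixed, the means of the estimator under them differ by $Nt\,(F(y_1)-F(y_2))+O(t^2)$. Lemma 2.1(i) gives

$$
L\ge\frac{N\Delta}{|y_1-y_2|}\gtrsim\min\{N,\epsilon^{-2}\}\gtrsim\epsilon^{-2}.\qquad ∎
$$

## 6. Concluding remarks

In the settings of Theorem 5.1, no estimator can keep the constant in (1.1) bounded while its worst-case error tends to zero. For Matérn kernels, the unavoidable growth is determined by the smoothness of the kernel and by the dimension of the set on which small displacements cross the kink.

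Several questions remain open. A logarithmic gap remains for kernels whose widths are not regular, and we have matched the hinge bounds only for Matérn kernels. Our hard distributions are discrete, so density assumptions may allow smaller constants. We have also not treated active constraints, vanishing regularization, or the cost of computing the estimator in Section 4.3.

## Appendix A. Proof of Lemma 2.2

*Part (i).* The map $k_x\mapsto e^{i\omega\cdot x}$ embeds $\mathcal H$ isometrically in $L^2(\rho;\mathbb C)$, regarded as a real Hilbert space. Let $p=\lfloor\nu\rfloor+1$. For $|x-x_0|\le r$, approximate $e^{i\omega\cdot x}$ by

$$
\mathbf 1_{|\omega|\le1/r}\,e^{i\omega\cdot x_0}\sum_{l<p}\frac{(i\omega\cdot(x-x_0))^l}{l!}.
$$

For fixed $x_0$, these functions lie in a space whose dimension depends only on $p$ and $d$. The squared error is at most

$$
\int\min\{1,(r|\omega|)^{2p}\}\rho(\omega)\,d\omega\lesssim r^{2\nu}.
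$$

Sum the spaces belonging to the $q$ balls, and project the sum onto the image of $\mathcal H$.

*Part (ii).* Covering $A$ by $O(r^{-s})$ balls and using (i) gives the upper bound on $w_n(A)$.

For the lower bound, choose $2(n+1)$ points of $A$ with mutual distances at least $r\asymp(n+1)^{-1/s}$, where $r\le1$. Let $\chi(x)=\int e^{i\omega\cdot x}\hat\chi(\omega)\,d\omega$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Rapid decay of $\hat\chi$ gives

$$
|\hat\chi(r\omega)|\lesssim(1+r^2|\omega|^2)^{-\nu-d/2}\lesssim r^{-2\nu-d}\rho(\omega).
$$

For every real vector $b$, it follows that

$$
|b|^2=\sum_{j,l}b_jb_l\,\chi\Big(\frac{x_j-x_l}r\Big)
=r^d\int\Big|\sum_jb_je^{i\omega\cdot x_j}\Big|^2\hat\chi(r\omega)\,d\omega\lesssim r^{-2\nu}\,b^\top Kb .
$$

Thus every eigenvalue of $K$ is at least a constant times $r^{2\nu}$. Inequality (2.5) gives $w_n(A)\gtrsim r^\nu$. ∎
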